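# Relative PAC-Bayesian Bounds for Constrained $f$-Entropic Risk Measures: Fast Rates Require a Piecewise Affine $f$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bounds of Atbir et al. (2025) for constrained $f$-entropic risk measures depend on the cap on the density ratio, but not on the divergence. We show that the divergence determines the difficulty of two basic tasks: comparing two close models, and minimizing the risk plus a strongly convex penalty. For the expected loss, their normalized errors with $m$ examples are $m^{-1/2}$ and $m^{-1}$. When the divergence constraint is not redundant, we characterize the generators $f$ that preserve these rates. Among Lipschitz generators, they are exactly the piecewise affine ones with finitely many pieces. For the KL, $\chi^2$ and Hellinger divergences, the minimax rates are $m^{-1/4}$ and $m^{-1/2}$, and no strictly convex generator does better. The upper bounds come from classical and disintegrated relative PAC-Bayesian bounds and from a multistage algorithm. They hold for every distribution, in every dimension, without logarithmic factors.

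## 1 INTRODUCTION

A learning task consists of an unknown distribution $D$ on an example space $\mathcal Z$ and a set $\mathcal H$ of hypotheses, each with a loss $\ell_h:\mathcal Z\to[0,1]$. The expected loss can hide poor performance on part of the population. To account for this, Atbir et al. (2025) introduced *constrained $f$-entropic risk measures*, which take the worst reweighting of subgroups allowed by a divergence budget $\beta$ and a cap $1/\alpha$. When each example is its own subgroup, the population risk of a bounded function $X$ is

$$\mathcal R_D(X):=\sup\Big\{\mathbb E_D[WX]\ \Big|\ 0\le W\le \tfrac1\alpha,\ \ \mathbb E_DW=1,\ \ \mathbb E_Df(W)\le\beta\Big\}.\tag{1}$$

The complexity terms in their bounds involve neither $f$ nor $\beta$. This raises a question: *does the choice of $f$ have a statistical cost?*

Their algorithm suggests where to look. It starts from a model learned on held-out data and adjusts it slightly under a KL penalty. One then wants to know whether the adjustment lowered the risk, and how well such a penalized objective can be minimized. For the expected loss, two models whose losses differ by at most $r$ can be compared with error $r/\sqrt m$, and a convex loss with a strongly convex penalty can be minimized with excess risk of order $1/m$.

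In this paper, we determine when these two facts extend to Equation (1), and what replaces them otherwise. When the divergence constraint is not redundant, the normalized minimax rates are as follows.

| Generator $f$ | Comparison | Learning |
|---|---|---|
| Finitely many affine pieces (*e.g.*, total variation) | $m^{-1/2}$ | $m^{-1}$ |
| KL, $\chi^2$, squared Hellinger, Jensen–Shannon | $m^{-1/4}$ | $m^{-1/2}$ |
| $f_p$ of Section 3, for any $p>1$ | $m^{-1/(2p)}$ | $m^{-1/p}$ |
| $f(0)=\infty$ (*e.g.*, reverse KL) | $1$ | $1$ |

The slow rates in the second row come from the interaction of the two constraints. Suppose that giving the hardest examples the maximal weight $1/\alpha$ nearly exhausts the budget. A sample cannot tell whether the remaining budget is $0$ or $m^{-1/2}$. If $f$ is locally quadratic, the latter is enough to move all the other weights by $m^{-1/4}$.

**Organization of the paper.** Section 2 gives the setting and related work. Section 3 defines a modulus of $f$, which controls the PAC-Bayesian bounds of Section 4 and the algorithm of Section 5. Section 6 gives the minimax rates. Complete proofs are in the appendices.

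## 2 PRELIMINARIES

### 2.1 Additional Notations

We write $b:=1/\alpha$ and $\langle c\rangle:=\sqrt{1+c^2}$. A sample $S\sim D^m$ has empirical distribution $D_S$, and we set $\mathcal R(h):=\mathcal R_D(\ell_h)$ and $\widehat{\mathcal R}_S(h):=\mathcal R_{D_S}(\ell_h)$. Priors and posteriors on $\mathcal H$ are denoted by $P$ and $Q$, and $\ln^+:=\max(\ln,0)$. All functions are assumed measurable. Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ involve constants depending only on $(f,\alpha,\beta)$.

### 2.2 Constrained $f$-Entropic Risk Measures in a Nutshell

The generator $f$ is convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0^+)$. Subtracting a supporting line at $1$ does not change Equation (1), so we take $f\ge0$. From now on, $f$ denotes its restriction to $[0,b]$.

**Assumption 1.** We have $0<\alpha<1$ and $0<\beta<\beta_*:=\alpha f(b)+(1-\alpha)f(0)$.

This assumption holds throughout. By convexity, every $W\in[0,b]$ of mean one has $\mathbb Ef(W)\le\beta_*$. Thus, for $\beta\ge\beta_*$, the risk is the CVaR and $f$ plays no role. For KL, $\beta_*=\ln\frac1\alpha$, so the constrained EVaR in the additional experiments of Atbir et al. (2025) coincides with the CVaR.

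When $f(0)<\infty$, let $g(u):=(u-1,\,f(u)-\beta)$. For $y=(s,t)\in\mathbb Y:=\mathbb R\times[0,\infty)$ and $v\in\mathbb R^2$, define

$$\phi(x,y):=\max_{0\le u\le b}\{ux-y\cdot g(u)\},\qquad \mathcal R^v_D(X):=\inf_{y\in\mathbb Y}\{\mathbb E_D\,\phi(X,y)+v\cdot y\}.\tag{2}$$

The usual duality (Ahmadi-Javid, 2012) reads $\mathcal R^0_D=\mathcal R_D$; it is rederived in Appendix A. The vector $v$ shifts the right-hand sides of the two moment constraints in Equation (1).

### 2.3 Comparison and Penalized Learning

The normalized minimax error for comparing two models is

$$\mathsf C_m:=\sup_{\mathcal Z,\ \ell_0\ne\ell_1}\ \inf_T\ \sup_D\ \frac{\mathbb E\,\big|T(S)-\big(\mathcal R_D(\ell_1)-\mathcal R_D(\ell_0)\big)\big|}{\|\ell_1-\ell_0\|_\infty},$$

where the losses take values in $[0,1]$ and $T$ is any estimator.

A *penalized problem* consists of:

- a compact convex subset $\Theta$ of a finite-dimensional normed space;
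- losses $\ell_\theta(z)\in[0,1]$ that are convex and $G$-Lipschitz in $\theta$;
- a known, continuous, $\lambda$-strongly convex penalty $\Omega$.

With $F_D(\theta):=\mathcal R_D(\ell_\theta)+\Omega(\theta)$, let

$$\mathsf L_m:=\sup_{\text{penalized problems}}\ \inf_{\hat\theta}\ \sup_D\ \frac{\lambda}{G^2}\,\mathbb E\big[F_D(\hat\theta(S))-\min F_D\big].$$

An example is the PAC-Bayesian objective $\mathcal R_D(\mathbb E_{h\sim Q}\ell_h)+\lambda\,\mathrm{KL}(Q\|P)$ on a finite $\mathcal H$, with the $\ell_1$ norm. Both normalized errors are invariant under increasing affine changes of the losses, with $\Omega$ scaled accordingly. We may therefore use any bounded losses in the proofs.

### 2.4 Related Work

With its free parameter set to $1$, Theorem 3 of Atbir et al. (2025) gives, with probability at least $1-\delta$ over $S$ and $h\sim Q_S$,

$$\Big|\widehat{\mathcal R}_S(h)-\mathbb E_{S'}\widehat{\mathcal R}_{S'}(h)\Big|\le\frac1\alpha\sqrt{\frac{2\ln^+\frac{dQ_S}{dP}(h)+\ln\frac4\delta}{2m}}.\tag{3}$$

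Other bounds on risk values are due to Mhammedi et al. (2020), Lee et al. (2020), Duchi and Namkoong (2021), Li (2026), and Futami and Fujisawa (2026). For uncapped divergence balls, the rates depend on the growth of $f$ at infinity. The cap removes that effect, and our rates depend instead on the local shape of $f$.

The closest result we know is that of Levy et al. (2020). They show that mini-batch gradients have variance $O(1/m)$ for the CVaR and the penalized $\chi^2$ risk, but that this fails for the uncapped $\chi^2$ ball. Finer results are known under conditions on the distribution. They include asymptotic normality of minimizers (Duchi and Namkoong, 2021), second-order CVaR expansions (Mulumudi et al., 2026), and fast policy learning for KL and $\chi^2$ under a margin condition (Mandal, 2026). Smoothness of the dual is an asset in the last of these. We make no distributional assumption, and the smooth divergences turn out to be the slower ones.

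Several of our tools are borrowed:

- Relative PAC-Bayesian bounds for the expected loss go back to Audibert (2004) and Catoni (2007).
- Our sensitivity lemma is a quantitative single-crossing argument in the spirit of Karlin and Novikoff (1963). Its piecewise affine case is related to Lipschitz stability of linear programs (Mangasarian and Shiau, 1987).
- Our algorithm uses stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) and doubling epochs (Hazan and Kale, 2014).
- Like those of Duchi and Namkoong (2021), our lower bounds apply Le Cam's method near a saturation threshold.

## 3 THE SLOPE MODULUS

In Sections 3 to 5, we assume $f(0)<\infty$. A *slope* of $f$ is a value $f'(u)$ at a differentiability point $u\in(0,b)$. Let $\nu$ be the image under $f'$ of Lebesgue measure on $(0,b)$.

**Definition 1.** For $d\in(0,1]$ and $\varepsilon\ge0$, let

$$\eta_f(d):=\sup_{c\in\mathbb R}\ \min\Big\{\nu\big((c-d\langle c\rangle,\,c)\big),\ \nu\big((c,\,c+d\langle c\rangle)\big)\Big\},\qquad \omega_f(\varepsilon):=\inf_{0<d\le1}\Big\{\eta_f(d)+\frac\varepsilon d\Big\}.$$

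Informally, $\eta_f(d)$ measures how much weight can be exchanged between distinct but nearly equal slopes. Such an exchange is almost invisible to both moment constraints. The modulus $\omega_f$ is concave and nondecreasing, and $\omega_f(\varepsilon)\ge\varepsilon$.

**Definition 2.** We say that $f$ has *separated slopes* if, for some $d_0\in(0,1]$, all distinct slopes satisfy $|c-c'|\ge d_0\langle c\rangle$. We say that $f$ is *curved* if $f(0)<\infty$, $f$ is $C^2$ on $(0,b]$, and $f''\ge\kappa\langle f'\rangle$ for some $\kappa>0$.

A Lipschitz $f$ has separated slopes exactly when it has finitely many affine pieces. Direct differentiation shows that the KL, $\chi^2$, squared Hellinger and Jensen–Shannon generators are curved. For $p>1$, let $f_p$ be the piecewise affine interpolation of $|u-1|^p$ at the points $1\pm2^j$, $j\in\mathbb Z$, with $f_p(1)=0$.

**Proposition 1.** *For $\varepsilon\le1$, we have $\omega_f(\varepsilon)\lesssim\varepsilon$ if $f$ has separated slopes, $\omega_f(\varepsilon)\lesssim\sqrt\varepsilon$ if $f$ is curved, and $\omega_{f_p}(\varepsilon)\lesssim\varepsilon^{1/p}$.*

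**Lemma 1.** *There is $C_1=C_1(f,\alpha,\beta)$ such that, for any $D$, for any $d\in(0,1]$, and for any $v$ with $\mathcal R^v_D$ finite, the functional $\mathcal R^v_D-\mathcal R_D$ is Lipschitz for $\|\cdot\|_\infty$ with constant $2\eta_f(d)+C_1|v|/d$.*

*Proofs.* See Appendix A. ∎

## 4 RELATIVE PAC-BAYESIAN BOUNDS

Fix a model $h_0$ independent of $S$, such as the mean of a learned prior. Let

$$r(h):=\|\ell_h-\ell_{h_0}\|_\infty,\qquad \mathrm{gap}_S(h):=\Big|\big(\mathcal R(h)-\mathcal R(h_0)\big)-\big(\widehat{\mathcal R}_S(h)-\widehat{\mathcal R}_S(h_0)\big)\Big|.$$

We set $M:=\max\{b,\,f(0)+f(b)\}$ and use the convention $0/0=0$.

**Theorem 1.** *For any distribution $D$, for any prior $P$, and for any $\delta\in(0,1]$, the following hold.*

***Classical PAC-Bayes.*** *With probability at least $1-\delta$ over $S\sim D^m$, every posterior $Q$ satisfies*

$$\mathbb E_{h\sim Q}\frac{\mathrm{gap}_S(h)}{r(h)}\le6\,\omega_f\!\left(\frac{M}{\sqrt m}\left[8+2\sqrt{\mathrm{KL}(Q\|P)+\ln\tfrac2\delta}\right]\right).$$

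***Disintegrated PAC-Bayes.*** *For any algorithm $S\mapsto Q_S\ll P$, with probability at least $1-\delta$ over $S\sim D^m$ and $h\sim Q_S$,*

$$\mathrm{gap}_S(h)\le6\,r(h)\,\omega_f\!\left(\frac{M}{\sqrt m}\left[8+2\sqrt{\ln^+\tfrac{dQ_S}{dP}(h)+\ln\tfrac2\delta}\right]\right).$$

*Moreover, $\mathsf C_m\lesssim\omega_f(m^{-1/2})$.*

*Proof.* (Details are in Appendix B.) Along the segment from $\ell_{h_0}$ to $\ell_h$, the derivative of each risk is an average under its worst-case weights. The empirical weights nearly satisfy the population constraints, and single crossing then forces them to be close to the population weights. We integrate along the segment and change measure from $P$ to $Q$. ∎

**Comparison with Equation (3).** Write $K$ for the complexity term under the inner square root. Applying Equation (3) to each model gives an error of order $\sqrt{K/m}$, however close the models are. For $K\le m$, Theorem 1 gives $r(h)\sqrt{K/m}$ when the slopes are separated, and $r(h)(K/m)^{1/4}$ when $f$ is curved. It also concerns the population risk, whereas Equation (3) concerns the mean empirical risk.

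## 5 A LEARNING ALGORITHM

The dual objective in Equation (2) is an expectation, but $\Omega$ gives no strong convexity in $y$. A penalty on $y$ restores it, at the price of shifting the constraints by some $v$. Lemma 1 controls this price, and recentering the penalty reduces it geometrically.

**Algorithm 1.** Choose $d\in(0,1]$ with $\eta_f(d)+\frac1{d\sqrt m}\le2\omega_f(m^{-1/2})$, and set $\mu:=d^2/(128C_1^2)$. Let $J$ be the largest integer with $2^{J+1}-2\le m$.

1. Set $\theta_0\leftarrow\arg\min\Omega$.
2. For $j=1,\dots,J$, take two fresh batches $S_j,S'_j$ of size $2^{j-1}$ each, and compute
$$y_j\in\arg\min_{y\in\mathbb Y}\ \mathbb E_{D_{S_j}}\phi(\ell_{\theta_{j-1}},y),$$
$$(\theta_j,y'_j)=\arg\min_{\Theta\times\mathbb Y}\ \Big\{\mathbb E_{D_{S'_j}}\phi(\ell_\theta,y)+\Omega(\theta)+\frac{\mu\lambda}{2G^2}|y-y_j|^2\Big\}.$$
3. Return $\theta_J$.

**Theorem 2.** *For any penalized problem and for any distribution $D$,*

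$$\mathbb E\big[F_D(\theta_J)-\min F_D\big]\lesssim\frac{G^2}{\lambda}\,\omega_f(m^{-1/2})^2.$$

*Proof.* See Appendix C. ∎

## 6 MINIMAX RATES

We now allow $f(0)=\infty$, and treat the two regimes of Atbir et al. (2025) for the set $\mathcal A$ of subgroups.

### 6.1 When $|\mathcal A|=m$

This is the setting of Equation (1). Our main result characterizes the fast rates.

**Theorem 3.** *For any $(f,\alpha,\beta)$ satisfying Assumption 1, the following are equivalent:*

1. *$f(0)<\infty$ and $f$ has separated slopes;*
2. *$\mathsf C_m\asymp m^{-1/2}$;*
3. *$\mathsf L_m\asymp m^{-1}$.*

*If they fail, then $\sqrt m\,\mathsf C_m\to\infty$ and $m\,\mathsf L_m\to\infty$.*

The next theorem quantifies the failure.

**Theorem 4.** *Under Assumption 1, the following hold.*

*(i) If $f$ is strictly convex, then $\mathsf C_m\gtrsim m^{-1/4}$ and $\mathsf L_m\gtrsim m^{-1/2}$.*

*(ii) If $f$ is curved, then $\mathsf C_m\asymp m^{-1/4}$ and $\mathsf L_m\asymp m^{-1/2}$. The lower bounds hold with $|\mathcal Z|=3$. The first holds with $\|\ell_1-\ell_0\|_\infty\asymp m^{-1/4}$, and the second in dimension one, with $G$ and $\lambda$ independent of $m$.*

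*(iii) If $f=f_p$ with $p>1$, then $\mathsf C_m\asymp m^{-1/(2p)}$ and $\mathsf L_m\asymp m^{-1/p}$.*

*(iv) If $f(0)=\infty$, then $\mathsf C_m\asymp\mathsf L_m\asymp1$.*

*Proofs.* When $f(0)<\infty$, the upper bounds follow from Proposition 1 and Theorems 1 and 2. In case (iv), take $T=0$ and $\hat\theta=\arg\min\Omega$. The lower bounds are proved in Appendix D. ∎

In particular, under the constrained KL risk, comparing two models at distance $m^{-1/4}$ can incur an error of order $m^{-1/2}$. This is the order of Equation (3), so their closeness brings no gain. Part (iii) shows that every learning exponent in $(0,1)$ occurs.

### 6.2 When $|\mathcal A|$ Is Fixed

Fix $n\ge2$ subgroups and a reference distribution $\pi$ with full support. The risk is now $\max_{\rho\in E}\sum_a\rho_a\mathbb E_D[X\mid a]$, where $E=\{\rho\mid D_f(\rho\|\pi)\le\beta,\ \rho\le\pi/\alpha\}$. Define $\mathsf C_m^{\mathcal A}$ and $\mathsf L_m^{\mathcal A}$ as before, with this risk.

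**Proposition 2.** *For any $f$, both $\mathsf C^{\mathcal A}_m$ and $\mathsf L^{\mathcal A}_m$ are bounded below by a positive constant depending only on $(f,\alpha,\beta,\pi)$.*

*Proof.* See Appendix D.6. ∎

Thus, in this regime, no generator admits an analogue of Theorem 1.

## 7 CONCLUSION

Constrained $f$-entropic risk measures that share the same bound (3) can have very different rates for comparison and penalized learning. We characterized those with fast rates and found the exact orders for the usual divergences. These are worst-case statements, and particular distributions may be easier. We did not optimize the constants, and we do not claim that $\omega_f$ is tight for every $f$. We also leave open whether the plain penalized empirical minimizer matches Algorithm 1.

---

## A PROOFS OF SECTION 3

### A.1 Proof of Proposition 1

*Separated slopes.* Take $d=d_0/2$. If both intervals in Definition 1 had positive mass, there would be slopes $c_1<c<c_2$ with $c_2-c_1<d_0\langle c\rangle\le d_0\max_i\langle c_i\rangle$. This is impossible, so $\eta_f(d_0/2)=0$.

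*Curved generators.* The density of $\nu$ at $c'$ is at most $1/(\kappa\langle c'\rangle)$. The interval on the side of $c$ away from $0$ therefore has mass at most $d/\kappa$. Take $d=\sqrt\varepsilon$.

*The generator $f_p$.* Its slopes are bounded, and the nonzero ones have the form $\pm(2^p-1)2^{j(p-1)}$. Distinct slopes thus differ by at least $(1-2^{1-p})$ times the larger absolute value. If both intervals have positive mass, it follows that both lie in $[-Cd,Cd]$. This set has mass $O(d^{1/(p-1)})$. Take $d=\varepsilon^{1-1/p}$. ∎

### A.2 Worst-case weights

For $y=(s,t)\in\mathbb Y$, let $w_y(x):=\nu\{c\mid s+tc<x\}$. Up to a null set, $\{u\mid s+tf'(u)<x\}$ is the interval $(0,w_y(x))$. Hence $w_y(x)$ attains the maximum defining $\phi(x,y)$, and it is the only maximizer for all but countably many $x$. We have

$$w_y(x)=\int\mathbf 1_{\{x>s+tc\}}\,\nu(dc),\qquad f(w_y(x))=f(0)+\int c\,\mathbf 1_{\{x>s+tc\}}\,\nu(dc),\tag{4}$$

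$$\phi(x,y)=s+t(\beta-f(0))+\int(x-s-tc)_+\,\nu(dc).\tag{5}$$

Note that $\nu(\mathbb R)=b\le M$ and $\int|c|\,d\nu=f(0)+f(b)\le M$.

Call $y$ *$\varepsilon$-balanced* for $(D,X)$ if $W=w_y(X)$ satisfies $|\mathbb E_DW-1|\le\varepsilon$ and $\mathbb E_Df(W)\le\beta+\varepsilon$, and also $\mathbb E_Df(W)\ge\beta-\varepsilon$ whenever $t>0$.

**Lemma 2.** *If one of $y,y'$ is $0$-balanced and the other is $\varepsilon$-balanced, then for every $d\in(0,1]$,*

$$\mathbb E_D|w_y(X)-w_{y'}(X)|\le2\eta_f(d)+5\varepsilon/d.$$

*Proof.* Label the pair so that $t'\le t$, and put

$$k(c):=D(X>s'+t'c)-D(X>s+tc)\in[-1,1].$$

By Equation (4), the quantity to bound is at most $\int|k|\,d\nu$, and $|\int k\,d\nu|\le\varepsilon$. If $t=t'$, then $k$ has constant sign and we are done.

Otherwise $t>0$, so the balance conditions give

$$\int c\,k(c)\,\nu(dc)=\mathbb E_Df(w_{y'}(X))-\mathbb E_Df(w_y(X))\le\varepsilon.$$

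Let $c_0:=(s'-s)/(t-t')$. The function $k$ vanishes at $c_0$, is nonnegative to its right, and is nonpositive to its left. Therefore

$$\int|c-c_0|\,|k(c)|\,\nu(dc)=\int(c-c_0)\,k(c)\,\nu(dc)\le2\langle c_0\rangle\varepsilon.$$

On one side of $c_0$, the open interval of length $d\langle c_0\rangle$ adjacent to $c_0$ has mass at most $\eta_f(d)$. The integral of $|k|$ over that whole side is thus at most $\eta_f(d)+2\varepsilon/d$. The integral over the other side exceeds it by at most $\varepsilon$. ∎

By Assumption 1, the origin is interior to the triangle with vertices $g(0),g(1),g(b)$. Fix $v_0>0$ such that this triangle contains the disc of radius $2v_0$ about the origin. Then

$$\phi(x,y)\ge2v_0|y|-b|x|.\tag{6}$$

The function $\phi$ is jointly convex, nondecreasing and $b$-Lipschitz in $x$, and $B$-Lipschitz in $y$, where $B:=\max|g|$.

**Lemma 3.** *Let $|v|\le v_0$, and let $X$ be bounded with an atomless law. There is a $|v|$-balanced $y$ such that $\mathcal R_D^v(X')\ge\mathbb E_D[w_y(X)X']$ for all bounded $X'$, with equality at $X'=X$. Moreover, $\mathcal R^0_D(X)=\mathcal R_D(X)$.*

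*Proof.* By Equation (6), the infimum in Equation (2) is attained at some $y$. The maximizer $W=w_y(X)$ is almost surely unique. By dominated convergence, the objective therefore has gradient $v-\mathbb Eg(W)$ at $y$. Optimality says that its first coordinate is zero, and that its second is nonnegative and vanishes if $t>0$. Thus $y$ is $|v|$-balanced. For every $y'\in\mathbb Y$,

$$\mathbb E\phi(X',y')+v\cdot y'\ \ge\ \mathbb E[WX']+(v-\mathbb Eg(W))\cdot y'\ \ge\ \mathbb E[WX'],$$

with equality at $(X',y')=(X,y)$. When $v=0$, these inequalities hold for every $W$ feasible in Equation (1), and $w_y(X)$ is feasible. This proves the last claim. ∎

**Removing atoms.** Adjoin an independent uniform variable $U\in[0,1]$ to the example. This leaves $\mathcal R^v_D(X)$ unchanged. It also leaves $\mathcal R_D(X)$ unchanged, by averaging $W$ over $U$ and applying Jensen's inequality. The variable $X+\iota U$ has an atomless law for $\iota>0$, and both functionals are $b$-Lipschitz. We may therefore work with $X+\iota U$ and let $\iota\to0$. In particular, $\mathcal R_D^0=\mathcal R_D$ on all bounded functions.

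### A.3 Proof of Lemma 1

Take $C_1:=\max\{5,2b/v_0\}$. If $|v|>v_0$, the claim follows because both functionals are $b$-Lipschitz.

Otherwise, consider a segment $X_\tau=X+\tau V$, with atoms removed as above. Both $\mathcal R_D^v(X_\tau)$ and $\mathcal R_D(X_\tau)$ are convex in $\tau$. By Lemma 3, their derivatives at almost every $\tau$ are $\mathbb E[w_{y'}(X_\tau)V]$ and $\mathbb E[w_y(X_\tau)V]$, where $y'$ is $|v|$-balanced and $y$ is $0$-balanced. Apply Lemma 2 and integrate over $\tau$. ∎

## B PROOF OF THEOREM 1

**A deterministic bound.** Fix $h$ with $r=r(h)>0$. Put $V:=(\ell_h-\ell_{h_0})/r$ and $X_\tau:=\ell_{h_0}+\tau rV$, and define

$$e_\tau:=\max_{V'\in\{1,V\}}\ \sup_x\ \big|(\mathbb E_{D_S}-\mathbb E_D)[V'\mathbf 1_{\{X_\tau>x\}}]\big|,\qquad \bar e:=\int_0^1e_\tau\,d\tau.$$

Adding $\iota U$ to $X_\tau$ averages these discrepancies over thresholds, so it does not increase $e_\tau$. We may thus apply Lemma 3 with $v=0$ under both $D$ and $D_S$, obtaining $y$ and $\hat y$.

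By Equation (4), $\hat y$ is $Me_\tau$-balanced for $(D,X_\tau)$, and $|(\mathbb E_{D_S}-\mathbb E_D)[w_{\hat y}(X_\tau)V]|\le Me_\tau$. Lemma 2 gives

$$\big|\mathbb E_{D_S}[w_{\hat y}(X_\tau)V]-\mathbb E_D[w_y(X_\tau)V]\big|\le Me_\tau+5\,\omega_f(Me_\tau)\le6\,\omega_f(Me_\tau).$$

We integrate over $\tau$ as in Appendix A.3. By concavity of $\omega_f$,

$$\mathrm{gap}_S(h)\le6\,r(h)\,\omega_f(M\bar e).\tag{7}$$

**Concentration.** After symmetrization and sorting by $X_\tau$, each supremum in $e_\tau$ is controlled by a maximum of Rademacher partial sums with coefficients in $[-1,1]$. By Doob's $L^2$ inequality, each supremum has expectation at most $4/\sqrt m$. Hence $\mathbb E\bar e\le8/\sqrt m$. With Equation (7) and Jensen's inequality, this proves the bound on $\mathsf C_m$.

Replacing one example changes $\bar e$ by at most $2/m$. By McDiarmid's inequality, $Z_h:=(\bar e-8/\sqrt m)_+$ satisfies $\mathbb P(Z_h>x)\le e^{-mx^2/2}$ for $x\ge0$. Integrating gives $\mathbb E_Se^{mZ_h^2/4}\le2$. We set $Z_h=0$ when $r(h)=0$.

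**Change of measure.** As in Germain et al. (2009), the Markov and Donsker–Varadhan inequalities give, with probability at least $1-\delta$ and for all $Q$,

$$\tfrac m4\,\mathbb E_{h\sim Q}Z_h^2\le\mathrm{KL}(Q\|P)+\ln\tfrac2\delta.$$

Equation (7) and Jensen's inequality yield the classical bound. As in Rivasplata et al. (2020), we also have

$$\mathbb E_S\,\mathbb E_{h\sim Q_S}\exp\Big(\tfrac m4Z_h^2-\ln\tfrac{dQ_S}{dP}(h)\Big)\le2.$$

Markov's inequality and Equation (7) yield the disintegrated bound. ∎

## C PROOF OF THEOREM 2

Multiply the losses and the penalty by $\lambda/G^2$, and the norm by $\lambda/G$. We may then assume $G=\lambda=1$. Define

$$\Psi(\theta,y):=\mathbb E_D\phi(\ell_\theta,y)+\Omega(\theta),\qquad F^v(\theta):=\inf_{y\in\mathbb Y}\{\Psi(\theta,y)+v\cdot y\}.$$

Then $F^0=F_D$. Whenever $F^v$ is finite, it is $1$-strongly convex, and Lemma 1 shows that $F^v-F_D$ is Lipschitz with constant $L(v):=2\eta_f(d)+C_1|v|/d$.

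We use a standard perturbation argument (cf. Bonnans and Shapiro, 2000). If $F_1$ is $1$-strongly convex and $F_1-F_2$ is $L$-Lipschitz, then

$$F_1(\theta)-\min F_1\le2\big(F_2(\theta)-\min F_2\big)+2L^2.\tag{8}$$

Indeed, call the two excess values $x$ and $x'$. The point $\theta$ is within $\sqrt{2x}$ of the minimizer of $F_1$, so $x\le x'+L\sqrt{2x}\le x'+x/2+L^2$.

Let $x_j:=F_D(\theta_j)-\min F_D$. Fix a stage $j$, put $n=2^{j-1}$, and condition on the earlier stages.

**Step 1: the center.** Let $e$ be the Kolmogorov distance between the laws of $\ell_{\theta_{j-1}}$ under $D_{S_j}$ and $D$, and put $\varepsilon:=2Me$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\varepsilon^2\lesssim1/n$.

The map $a\mapsto(\mathbb E_{D_{S_j}}-\mathbb E_D)(\ell_{\theta_{j-1}}-a)_+$ is $e$-Lipschitz. By Equation (5), the empirical and population dual objectives therefore differ by an $\varepsilon$-Lipschitz function of $y$. Hence $y_j$ minimizes $\Psi(\theta_{j-1},y)+\varepsilon|y-y_j|$ over $\mathbb Y$. By the subdifferential sum rule, it minimizes $\Psi(\theta_{j-1},y)+v\cdot y$ for some $|v|\le\varepsilon$.

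Equation (8), with $F_1=F^v$ and $F_2=F_D$, now gives for all $(\theta,y)$

$$\Psi(\theta_{j-1},y_j)-\Psi(\theta,y)\le\Gamma+\varepsilon|y-y_j|,\qquad\text{where }\Gamma:=2x_{j-1}+2L(v)^2.\tag{9}$$

**Step 2: the shift of the constraints.** Let $(\bar\theta,\bar y)$ minimize $H(\theta,y):=\Psi(\theta,y)+\frac\mu2|y-y_j|^2$, and put $\bar v:=\mu(\bar y-y_j)$. Since $H(\bar\theta,\bar y)\le H(\theta_{j-1},y_j)$, Equation (9) gives $|\bar v|^2\le2\mu\Gamma+2\varepsilon|\bar v|$. Thus

$$|\bar v|^2\le4\mu\Gamma+4\varepsilon^2.\tag{10}$$

By convexity of $\Psi$, the point $(\bar\theta,\bar y)$ also minimizes $\Psi(\theta,y)+\bar v\cdot y$. Expanding the quadratic term around $\bar y$ gives

$$F^{\bar v}(\theta)-\min F^{\bar v}\le H(\theta,y)-\min H\qquad\text{for all }(\theta,y).\tag{11}$$

**Step 3: stability.** Condition also on $S_j$, and use the norm $(\|\theta\|^2+\mu|y|^2)^{1/2}$. The total penalty is $1$-strongly convex. The loss $\phi(\ell_\theta(z),y)$ is convex and $\Lambda$-Lipschitz, with $\Lambda^2=b^2+B^2/\mu\lesssim d^{-2}$.

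Replacing one example of $S'_j$ changes the empirical objective by a $2\Lambda/n$-Lipschitz function. Its minimizer thus moves by at most $2\Lambda/n$, and each loss changes by at most $2\Lambda^2/n$. Exchanging a training example with an independent copy bounds the expected generalization gap by the same quantity. The expected empirical minimum is at most $\min H$, so

$$\mathbb E\big[H(\theta_j,y'_j)-\min H\big]\le2\Lambda^2/n.\tag{12}$$

**Step 4: contraction.** By Equations (8), (10) and (11),

$$x_j\le2\big(H(\theta_j,y'_j)-\min H\big)+16\,\eta_f(d)^2+\frac{16C_1^2}{d^2}\,(\mu\Gamma+\varepsilon^2).$$

Our choice of $\mu$ makes the coefficient of $\Gamma$ equal to $1/8$. With Equation (12), we obtain

$$\mathbb Ex_j\le\tfrac14\,\mathbb Ex_{j-1}+C\big(\eta_f(d)^2+2^{-j}d^{-2}\big).$$

Finally, $x_0\le\sup_{r\ge0}(r-r^2/2)=1/2$ and $2^{-J}\le4/m$. Summing the recursion gives $\mathbb Ex_J\lesssim\eta_f(d)^2+1/(d^2m)\lesssim\omega_f(m^{-1/2})^2$. ∎

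## D PROOFS OF THE LOWER BOUNDS

### D.1 Two tools

Given distributions $D_0,D_1$ on a finite set and functions $X,V$ with $|V|\le1$, write $\Delta_i(r):=\mathcal R_{D_i}(X+rV)-\mathcal R_{D_i}(X)$.

**Lemma 4.** *Suppose that $\mathrm{TV}(D_0^m,D_1^m)\le\frac12$. Suppose also that there are $\sigma\in\mathbb R$ and $\gamma,r_0>0$ such that, with $\zeta:=\gamma r_0/24$,*

$$|\Delta_0(r)-\sigma r|\le\zeta\quad\text{and}\quad\Delta_1(r)\ge(\sigma+\gamma)r-\zeta\qquad\text{for all }r\in[0,r_0].$$

*Then $\mathsf C_m\ge\gamma/5$ and $\mathsf L_m\ge\gamma^2/32$.*

*Proof.* If the errors of every decision under $D_0$ and $D_1$ sum to at least $x$, then every procedure has expected error at least $x(1-\mathrm{TV})/2\ge x/4$ under one of them.

For comparison, use the losses $X$ and $X+r_0V$. The two targets differ by at least $\frac{11}{12}\gamma r_0$.

For learning, take $\Theta=[0,r_0]$, $\ell_\theta=X+\theta V$, $G=1$, $\lambda=\gamma/r_0$, and $\Omega(\theta)=\frac\lambda2\theta^2-(\sigma+\gamma)\theta$. Then

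$$F_{D_0}(\theta)-F_{D_0}(r_0)\ge\tfrac\lambda2(\theta-r_0)^2-2\zeta,\qquad F_{D_1}(\theta)-F_{D_1}(0)\ge\tfrac\lambda2\theta^2-\zeta.$$

The two excess risks sum to at least $\lambda r_0^2/4-3\zeta=\gamma^2/(8\lambda)$. ∎

By Pinsker's inequality, the total variation condition holds if $\mathrm{KL}(D_1\|D_0)\le1/(2m)$. It therefore holds if $\chi^2(D_1\|D_0)\le1/(2m)$.

The second tool is weak duality. Suppose $f(0)<\infty$, and let $f^*(\xi):=\max_{0\le u\le b}\{u\xi-f(u)\}$. If $W\in[0,b]$ satisfies $\mathbb E_Dg(W)=0$, and $\xi=(X-s)/t$ with $t>0$, then

$$0\le\mathcal R_D(X)-\mathbb E_D[WX]\le t\,\mathbb E_D\big[f^*(\xi)+f(W)-W\xi\big].\tag{13}$$

The integrand vanishes where $\xi\in\partial f(W)$, with $\partial f(b)=[f'_-(b),\infty)$. Where $W=0$, it equals $f^*(\xi)+f(0)$, which tends to $0$ as $\xi\to-\infty$.

### D.2 The rates $m^{-1/2}$ and $m^{-1}$ cannot be improved

On a two-point space, let $X=0$ and let $V$ be the indicator of the first point. Fix $p\le\frac12$ so small that weight $b$ on this point is feasible whenever its mass is at most $2p$. Give it mass $p$ under $D_0$ and $p+p/(2\sqrt m)$ under $D_1$. Then $\chi^2(D_1\|D_0)\le1/(4m)$. Lemma 4 applies with $\sigma=bp$, $\gamma=bp/(2\sqrt m)$ and $r_0=1$.

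### D.3 Proof of Theorem 4(i)–(iii)

Assume $f(0)<\infty$; the other case is covered by Appendix D.5. Call $u\in(0,b)$ *admissible* if

$$p_0\,g(0)+p_u\,g(u)+p_b\,g(b)=0$$

for a probability vector $(p_0,p_u,p_b)$. Then $p_u>0$, since $\beta\ne\beta_*$. Every $u$ close enough to $1$ is admissible, because the origin is interior to the triangle $g(0),g(1),g(b)$.

**Lemma 5.** *Let $u$ be admissible and be the unique maximizer of $cu'-f(u')$ for some $c$. If $\tau>0$ satisfies $u\pm\tau\in[0,b]$ and*

$$f(u+\tau)+f(u-\tau)-2f(u)\le m^{-1/2},$$

*then $\mathsf C_m\gtrsim\tau$ and $\mathsf L_m\gtrsim\tau^2$, with constants that may also depend on $u$.*

*Proof.* On four points, with $A>0$, define

$$D_0=(p_0,\tfrac{p_u}2,\tfrac{p_u}2,p_b),\quad X=(-A,0,0,A),\quad V=(0,-1,1,0),\quad W=(0,u,u,b).$$

Let $D'=(0,\frac12,\frac12,0)$ and $D_1=(1-\varepsilon)D_0+\varepsilon D'$, with $\varepsilon=\frac12\sqrt{p_u/m}$. Then $\chi^2(D_1\|D_0)\le\varepsilon^2/p_u=1/(4m)$.

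Under $D_0$, the vector $W$ is feasible. It is optimal for $X$, since it puts weight $0$ on the first point and $b$ on the last. Take $A\ge f'_-(b)-c$. Equation (13), applied to $X+rV$ with $(s,t)=(-c,1)$, gives

$$0\le\Delta_0(r)\le\tfrac12\big[f^*(c+r)+f^*(c-r)-2f^*(c)\big]+p_0\big[f^*(c-A)+f(0)\big].\tag{14}$$

The first term is $o(r)$, because uniqueness of the maximizer makes $f^*$ differentiable at $c$.

For $D_1$, put $\tau':=\tau\min\{1,\beta\sqrt{p_u}\}$. By convexity, the second difference of $f$ at $u$ with step $\tau'$ is at most $2\beta\varepsilon$. Hence $\mathbb E_{D_0}f(W+\tau'V)\le(1+\varepsilon)\beta$. The probability measure

$$\rho:=(1-\varepsilon)(W+\tau'V)D_0+\varepsilon D'$$

satisfies $\rho\le bD_1$, and joint convexity gives $D_f(\rho\|D_1)\le(1-\varepsilon^2)\beta$. Its density is again $0$ on the first point and $b$ on the last, so it is optimal for $X$. Therefore

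$$\Delta_1(r)\ge r\,\mathbb E_\rho V\ge\gamma r,\qquad\text{where }\gamma:=p_u\tau'/2.$$

Choose $r_0$ small and then $A$ large. Lemma 4 applies with $\sigma=0$. ∎

*(i)* A convex function has a second-order expansion almost everywhere. Choose an admissible point with this property. Strict convexity gives the uniqueness required in Lemma 5, and we can take $\tau\asymp m^{-1/4}$.

*(ii)* Consider the height at $1$ of the chord of $f$ between $u$ and $b$. It varies continuously from $\beta_*$ to $0$ as $u$ goes from $0$ to $1$. Hence some $u\in(0,1)$ is admissible with $p_0=0$.

Use this point, with $\tau\asymp m^{-1/4}$. The first atom can be deleted, and $A=f'(b)-c$ is independent of $m$. Since $f''\ge\kappa$, Equation (14) gives $\Delta_0(r)\le r^2/(2\kappa)$. We may thus take $r_0=\kappa\gamma/12\asymp m^{-1/4}$, for which $\lambda=12/\kappa$. An affine map independent of $m$ brings the losses into $[0,1]$.

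*(iii)* Take $u=1$ and $c=0$. Since $f_p(1\pm\tau)\le(2\tau)^p$, we can take $\tau\asymp m^{-1/(2p)}$. ∎

### D.4 Necessity of separated slopes

Suppose that $f(0)<\infty$ and that the slopes are not separated. Call $0$, $b$ and the nondifferentiability points of $f$ *corners*. Call two differentiability points $u_1,u_2$ a *$d$-pair* if their slopes satisfy $0<|c_2-c_1|\le d\langle c_1\rangle$. Such pairs exist for every $d>0$.

**Step 1: a configuration.** We claim that there is $\varrho>0$ with the following property. For every $d$, there is a list of at most six points $u_i$, consisting of a $d$-pair $(u_1,u_2)$ and corners, such that the convex hull of the $g(u_i)$ contains the disc of radius $\varrho$ about the origin.

Write $\{f=0\}=[a_-,a_+]$. If both endpoints are corners, take any $d$-pair together with $0,a_-,a_+,b$. The hull contains the triangle $g(0),g(1),g(b)$.

Otherwise, $f$ has derivative $0$ at one endpoint, so it has nonzero slopes arbitrarily close to $0$. Fix a differentiability point $u_1$ of slope $0$ such that the origin is interior to the triangle $g(0),g(u_1),g(b)$. We can take $u_1=1$ if $a_-=a_+$, and a point of $(a_-,a_+)$ close to $1$ otherwise. Choose $u_2$ with $0<|c_2|\le d$, and add $0$ and $b$. This proves the claim.

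On this list there is a distribution $D_0=(p_i)$ with

$$\sum_ip_i\,g(u_i)=0\qquad\text{and}\qquad p_i\ge p_*:=\frac{\varrho}{6(\varrho+B)}.$$

To construct it, give mass $\varrho/(\varrho+B)$ to the uniform distribution, and use the remaining mass to cancel its mean. Note that $p_*$ does not depend on $d$.

**Step 2: a nearly invisible change of weights.** Fix $d<\varrho/(8b)$. Put $\varepsilon:=\frac12\sqrt{p_*/m}$ and $\tau:=\varepsilon\varrho/(4d)$, so that $\tau\to0$ as $m\to\infty$. By orthogonal projection, some $q\in\mathbb R$ satisfies

$$|(1,c_2)-q(1,c_1)|=|c_2-c_1|/\langle c_1\rangle\le d.$$

Set $u'_1:=u_1-q\tau/p_1$ and $u'_2:=u_2+\tau/p_2$, and keep $u'_i:=u_i$ at the corners.

Since $g'(u_i)=(1,c_i)$ for $i=1,2$, for large $m$ the vector $e:=\sum_ip_i\,g(u'_i)$ satisfies $|e|\le2d\tau=\varepsilon\varrho/2$. Also, for large $m$, the hull of the $g(u'_i)$ contains the disc of radius $\varrho/2$. Choose a distribution $D'$ with $\mathbb E_{D'}g(u')=-(1-\varepsilon)e/\varepsilon$, and put $D_1:=(1-\varepsilon)D_0+\varepsilon D'$. Then

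$$\mathbb E_{D_1}g(u')=0,\qquad\chi^2(D_1\|D_0)\le\varepsilon^2/p_*=1/(4m).$$

**Step 3: both weight vectors are nearly optimal.** Let $X_i=c_i$ for $i=1,2$. At a nonzero corner, take $X_i$ in the interior of $\partial f(u_i)$. At the corner $0$, take $X_i=-A$. Let $V$ be the indicator of the second point.

Under $D_0$, solve $c_1=s+tc_1$ and $c_2+r=s+tc_2$. Since $c_1\ne c_2$, the solution tends to $(0,1)$ as $r\to0$. Apply Equation (13) to $X+rV$ with $W=(u_i)$. For all $r$ up to some $r_0>0$ independent of $A$, its integrand vanishes except at the corner $0$. Hence, uniformly on $[0,r_0]$,

$$\Delta_0(r)=r\,p_2u_2+o(1)\qquad\text{as }A\to\infty.$$

Under $D_1$, choose $c'_i\in\partial f(u'_i)$ and solve $c_i=s+tc'_i$ for $i=1,2$. Differentiability at $u_i$ gives $c'_i\to c_i$, so $(s,t)\to(0,1)$ as $m\to\infty$. For every large enough $m$, Equation (13) then shows that $(u'_i)$ is optimal for $X$ up to an error that vanishes as $A\to\infty$. Thus, uniformly in $r\ge0$,

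$$\Delta_1(r)\ge r(1-\varepsilon)(p_2u_2+\tau)-o(1).$$

For $A$ large, Lemma 4 applies with $\sigma=p_2u_2$ and

$$\gamma=\frac\tau2-\varepsilon b=\frac12\sqrt{\frac{p_*}m}\,\Big(\frac{\varrho}{8d}-b\Big).$$

Since $d$ can be arbitrarily small, $\sqrt m\,\mathsf C_m\to\infty$ and $m\,\mathsf L_m\to\infty$. Together with Appendices D.2 and D.5, this completes the proof of Theorem 3. ∎

### D.5 Proof of Theorem 4(iv)

Here a rare example absorbs the budget, an effect related to the uncapped $\chi^2$ example of Levy et al. (2020). Let $a:=\min\{u\mid f(u)=0\}>0$. On three points, put

$$D_1=(0,q,1-q),\quad D_0=(1-\varepsilon)D_1+\varepsilon(1,0,0),\quad X=(-1,0,0),\quad V=(0,-1,0).$$

Fix $q$ so small that weight $a/2$ on the second point is feasible under $D_1$. Then $\Delta_1(r)\ge-rqa/2$.

Under $D_0$, an optimal $W$ for $X$ minimizes $W_1$. The minimum $u$ lies in $(0,1]$, because $f(0)=\infty$. Averaging the other two weights gives the feasible vector $(u,u',u')$, where $u'=(1-\varepsilon u)/(1-\varepsilon)\to1$ as $\varepsilon\to0$. For small $\varepsilon$, the cap is slack for this vector, so minimality of $u$ forces

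$$\varepsilon f(u)+(1-\varepsilon)f(u')=\beta.$$

Every optimal $W$ therefore has $qf(W_2)\le f(u')\to0$. Hence $W_2\ge7a/8$ for small $\varepsilon$.

By Danskin's theorem, the right derivative $\sigma$ of $\Delta_0$ at $0$ is the maximum of $\mathbb E_{D_0}[WV]$ over optimal $W$. So $\sigma\le-3qa/4$ for small $\varepsilon$. Take also $\varepsilon\le1/(2m)$, which gives the total variation condition. Lemma 4 applies with $\gamma=qa/4$ and $r_0$ small enough. ∎

### D.6 Proof of Proposition 2

Let $N(v):=\max_{\rho\in E}\rho\cdot v$, and fix a nonconstant $v\in[-1,1]^n$. Since $E$ contains a neighborhood of $\pi$ in the simplex, $\gamma:=N(v)+N(-v)>0$.

An example is a pair $(a,x)$ with $a\sim\pi$ and $x\in\{0,1\}$. Put $X=x$, $V=v_a$ and $r_0=1/(6\sqrt m)$. Let the mean of $x$ in subgroup $a$ be $\frac12-r_0v_a$ under $D_0$ and $\frac12+r_0v_a$ under $D_1$. Then $\mathrm{KL}(D_1\|D_0)\le16r_0^2\le1/(2m)$. For $r\le r_0$, positive homogeneity gives

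$$\Delta_0(r)=-rN(-v),\qquad\Delta_1(r)=rN(v).$$

The proof of Lemma 4 applies unchanged to this risk, and gives $\mathsf C_m^{\mathcal A}\ge\gamma/5$ and $\mathsf L_m^{\mathcal A}\ge\gamma^2/32$. ∎
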